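# When does Replacement Matter? Bagging and Subagging of CART Are Incomparable in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subagging is routinely used as a stand-in for bagging. We show that, for CART, neither method can in general replace the other, even after re-tuning the resample size and the tree size. The setting is sparse regression with Gaussian noise and polynomially many independent covariates, some binary and some continuous. First, for a fixed polynomial of three covariates with small coefficients, (i) subagging is asymptotically no better than a constant, for every subsample size, minimum cell size and pruning, whereas (ii) bagging with about $\sqrt n$ splits has risk at most $n^{-1/2}$, up to logarithms. Second, for a regression function with one weak main effect of order $\sqrt{\log n/n}$, (1) a single tree and subagging with a prescribed fraction of the data attain the rate $1/n$, whereas (2) bagging with a fixed minimum cell size is inconsistent for every resample size up to $n$ and every pruning.

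## 1. Introduction

Bagging (Breiman, 1996) averages trees grown on samples drawn with replacement. Subagging (Bühlmann and Yu, 2002) draws without replacement. The distinction is usually considered minor. Friedman and Hall (2007) and Buja and Stuetzle (2006) showed, for smooth estimators and for $U$-statistics respectively, that bagging behaves like subagging with half of the data. Simulations suggest the same for trees.

Revelas, Boldea and Werker (2024) compare subagging with a single CART tree *across* tree sizes. In simulations with one covariate, subagging helps at each given size, and it can lose to a single tree when its size is badly chosen. Their findings persist when the subsample size changes and when bagging replaces subagging. This suggests that size is what matters, and that the resampling scheme is a matter of convenience. *If subagging may use any subsample size and any tree size, can it always imitate bagging? And if a single tree works well, is there always a size at which bagging works too?*

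We answer both questions negatively, in a model with Gaussian noise and polynomially many irrelevant covariates, binary and continuous.

First, we prove a lower bound for subagging that is uniform over its tuning parameters. For the function $\eta(z_1z_2+z_1z_3+z_1z_2z_3)$, with $\eta$ a small constant, no subagged estimator is asymptotically better than predicting zero. Yet bagging converges at a polynomial rate, and the number of splits it needs is $\sqrt n$ up to logarithmic factors.

Second, we prove a lower bound in the opposite direction. For a sequence of regression functions with a weak main effect, a single tree and subagging attain the parametric rate. Bagging with any fixed minimum cell size is inconsistent, whatever the resample size $k\le n$ and however its trees are pruned. Hence *bootstrapping can destroy the consistency of CART in a way that no number of splits repairs*.

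**Related work.** The closest lower bounds are those of Tan, Klusowski and Balasubramanian (2024). With uniform binary covariates, they show that greedy trees and forests miss interactions that cannot be reached through main effects; see also Blum et al. (2024). Their bounds cover single trees and bootstrap forests alike, so they do not separate resampling schemes. Theorem 1 shows that irrelevant *continuous* covariates can remove this obstruction for one scheme and leave it for the other. Theorem 2 gives a lower bound for bagging in a regime where the single tree succeeds. Our Lemma 2 is a symmetry argument in the spirit of their coupling.

Tang, Garreau and von Luxburg (2018) and Chetverikov, Shaikh and Wilhelm (2026) prove inconsistency of forests under particular tunings, such as small leaves, whereas our lower bounds cover all prunings. Grandvalet (2004) and Buja and Stuetzle (2006) observed that bagging can be harmful. Strobl et al. (2007) found in simulations that the bootstrap biases variable selection in forests. We know of no earlier result in which one scheme is consistent for CART while the other fails at every resample size and tree size.

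Our mechanism uses the end-cut preference of CART (Breiman et al., 1984; Ishwaran, 2015; Cattaneo, Klusowski and Tian, 2022). That distorting a sample can expose a hidden interaction is the idea behind skewing (Page and Ray, 2003). Here the distortion arises by itself from repeated observations, which recalls the effect of reusing data in gradient descent (Dandi et al., 2024).

**Organization.** Section 2 defines the estimators. Sections 3 and 4 state the two theorems and sketch their proofs. Section 5 concludes, and the appendix contains the full proofs.

## 2. Resampled Trees for Regression

We observe $n$ independent copies of $(X,Y)$.

**Assumption 1 (DGP).** $X=(Z,V,U)$ is uniform on $\{\pm1\}^s\times\{\pm1\}^q\times[0,1]^r$, where $s$ is fixed, $q=n^a$ for a fixed integer $a\ge10$, and $r=\lfloor n^{3/4}\rfloor$. The response is $Y=f(Z)+\varepsilon$, with $\varepsilon\sim\mathcal N(0,1)$ independent of $X$.

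We call the coordinates of $Z$ *signal covariates*, those of $V$ *coins*, and those of $U$ *uniform covariates*. The last two kinds are the *noise covariates*. The algorithm does not know which covariates are relevant. The risk of an estimator is $R(\hat f)=\mathbb E[(\hat f(X)-f(Z))^2]$, where $X$ is an independent test point.

### 2.1 The CART Criterion

A resample of size $k\le n$ contains observation $i$ exactly $w_i$ times. We identify a node with the set $S$ of indices in it that have $w_i\ge1$. Write $W(S)=\sum_{i\in S}w_i$, and let $\bar Y_S$ be the weighted mean response. For a split of $S$ into $A$ and $A'$, put $D=\sum_{i\in A}w_i(Y_i-\bar Y_S)$. CART maximizes the *gain*

$$
G=\frac{W(A)W(A')}{W(S)}(\bar Y_A-\bar Y_{A'})^2=\frac{D^2}{W(A)}+\frac{D^2}{W(A')}=|D|\,|\bar Y_A-\bar Y_{A'}|. \tag{1}
$$

All covariates are candidates at every node, and thresholds lie midway between consecutive values. Ties are broken by i.i.d. continuous priorities given to the covariates once per tree, and then by the smallest threshold. A leaf $S$ predicts $\bar Y_S$.

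### 2.2 Stopping Rules and Ensembles

Given a *minimum cell size* $h\ge1$, a split is admissible if $W(A),W(A')\ge h$. The *maximal tree* performs the best admissible split in every node that has one. A *pruning* is any subtree with the same root. It may be chosen using all the data, and even using $f$. Prunings include limits on depth or on the size of splittable nodes, as well as cross-validated cost-complexity pruning.

The *$N$-split tree* takes $h=1$ and performs the best split over all current leaves, $N$ times or until no split remains. It is a pruning of the maximal tree. The maximal tree and the $N$-split tree correspond to the two implementations of Revelas et al. (2024).

An ensemble averages prunings of $B$ maximal trees, grown on independent resamples of size $k$. We allow $B=\infty$, meaning the expectation over the resampling. The ensemble is *subagged* if the resamples are drawn without replacement and *bagged* if they are drawn with replacement. A single tree is the subagged case $k=n$, $B=1$. Ordinary bagging has $k=n$.

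### 2.3 The Effect of Duplicates

We first describe the mechanism informally. Without replacement, the best noise split has gain of order $\log n$. Coins far outnumber uniform covariates, so a coin wins and the node is halved.

With replacement, cutting off an observation that is extreme in some uniform covariate gains about $w_iY_i^2$. A fraction $n^{-o(1)}$ of the observations have $w_iY_i^2\ge\log^{7/4}n$, which beats every coin. A bootstrap tree therefore starts by *peeling off* observations with large responses. This thins the tails of $Y$ in the remaining node. A covariate that affects these tails then acquires a main effect that it does not have in the population.

## 3. Bagging Works and No Subagging Does

Take $s=3$ and

$$
f(z)=\eta\,(z_1z_2+z_1z_3+z_1z_2z_3). \tag{2}
$$

This function has no main effects, and the zero predictor has risk $3\eta^2$.

**Theorem 1.** There are absolute constants $\eta_0>0$ and $a_0$ such that the following holds under Assumption 1 and (2), for fixed $0<\eta\le\eta_0$ and $a\ge a_0$.

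(i) Uniformly over $k\le n$, $h\ge1$, $B$ and all prunings, subagged estimators satisfy
$$R\ge3\eta^2-o(1).$$

(ii) Fix $\rho\in(0,1]$. Uniformly over $\rho n\le k\le n$ and $B$, bagged $N$-split trees satisfy
$$
R=O\Big(\frac{N\log^2n}{n}\Big)\ \text{ if }\sqrt n\log^3n\le N\le n,\qquad R\ge3\eta^2-o(1)\ \text{ if }N\le\frac{\sqrt n}{\log^2n}.
$$

In particular, ordinary bagging attains $R=O(n^{-1/2}\log^5n)$. The same bound holds for $B=1$, so the improvement comes from the duplicates rather than from averaging.

For (ii), note that a very large response indicates $Z_1=1$ and a very negative one indicates $Z_1=-1$. Peeling either tail therefore lowers the empirical covariance of $Y$ and $Z_1$. After about $\sqrt n$ peels, CART splits on a signal covariate, and the rest of $f$ becomes visible.

For (i), we must exclude any such distortion down to the smallest cells, although every split is chosen for its correlation with $Y$. The key fact is that the winning coin spends almost all the deviation available to the best of $q$ coins on that correlation. It is therefore nearly typical in the other directions that matter. This keeps the responses sub-Gaussian along the path of a test point, which prevents peeling.

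## 4. A Single Tree Works and Bagging Does Not

For $s\ge5$ and $\beta>0$, define

$$
f_n(z)=\Delta_nz_2+z_2z_3(2+z_4)+z_1\psi(z),\qquad \psi(z)=\Big(\frac23\Big)^{s-3}\Big\{\prod_{j=4}^s\Big(1+\frac{z_j}2\Big)-1\Big\}, \tag{3}
$$

where $\Delta_n=\beta\sqrt{(\log q)/n}$. We have $|\psi|<1$, and the variance of $f_n$ is at most $6+o(1)$.

**Theorem 2.** For every $\rho\in(0,1]$ there are $s$ and $\beta$ such that the following holds under Assumption 1 and (3).

(i) Uniformly over $\rho n\le k\le n$ and $B$, subagged $(2^s-1)$-split trees satisfy $R=O(1/n)$. This includes the single tree.

(ii) Fix $h\ge1$. Uniformly over $k\le n$, $B$ and all prunings, bagged estimators satisfy $R\ge5-o(1)$.

The weak main effect of $Z_2$ is the way into the strong interaction $z_2z_3(2+z_4)$. Without replacement, it beats the noise at the root. With replacement, peeling comes first and exposes the decoy $z_1\psi$. The tree then splits on all $s-2$ variables of the decoy, and the resulting cells are too small to reveal $Z_2$. Since $\rho$ is arbitrary, bagging can lose in this way to subagging with one percent of the data.

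## 5. Conclusion

For CART in high dimension, sampling with and without replacement can lead to different variables being found, and tuning does not always close the gap. Findings about subagging across tree sizes therefore need further assumptions before they are transferred to bagging, and conversely.

Our results are asymptotic. They rest on comparing powers of $\log n$, and we make no claim about moderate samples. The proofs use the mixed design of Assumption 1, and Theorem 2 uses a function that depends on $n$. We do not treat fixed dimension, purely continuous covariates, or bagging with a growing minimum cell size.

## Appendix A. Proofs

Write $\ell=\log n$, $\lambda=\log q=a\ell$ and $\tau_j(y)=\mathbb E[Z_j\mid Y=y]$. Throughout, $n$ is large. A *subcube* $Q\subseteq\{\pm1\}^s$ fixes some coordinates and leaves the others free. The *main effect* in $Q$ of a free coordinate $j$ is $\mathbb E[f(Z)Z_j\mid Z\in Q]$.

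We use Theorem 4 of Hoeffding (1963): the moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement.

### A.1 Two Preliminary Lemmas

**Lemma 1.** Let $f$ be uniformly bounded and let $\chi\ne0$ be a fixed function of $z$. Suppose that, for each tree $T$ of an ensemble, $\sum_zT(z,V,U)\chi(z)=0$ with probability at least $1-\delta_n$. Here $(V,U)$ belongs to the test point and $\ell\delta_n\to0$. Then $R\ge(\mathbb E f\chi)^2/\mathbb E\chi^2-o(1)$.

*Proof.* We have $|T|\le\max_i|Y_i|$ and $\mathbb E\max_iY_i^2=O(\ell)$. Hence $\mathbb E[T(X)\chi(Z)]=O(\sqrt{\ell\delta_n})$. By linearity the same holds for the ensemble $\hat f$. Now apply Cauchy–Schwarz to $\mathbb E[(f-\hat f)\chi]$. ∎

Let $\mathcal T^-$ be the maximal tree grown without a set $J$ of signal covariates. Say that an extra covariate *wins* at a node of $\mathcal T^-$, possibly a leaf, if it would be used to split that node were it available. Condition on the weights, the responses, and the covariates outside $J$ with their priorities. For $j\in J$, the variables $Z_{ij}$ are then independent over $i$. Denote their means by $\mu_{ij}$.

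**Lemma 2.** For either resampling scheme, any $h$ and any $j\in J$, the probability that $Z_j$ wins at some node $S$ with $\sum_{i\in S}\mu_{ij}^2\le\lambda/2$ is at most $2/n$.

*Proof.* Let $\pi$ be the conditional probability that a new fair coin, with a new priority, wins somewhere in $\mathcal T^-$. If it does, it is used by the tree grown with it. That tree uses at most $n$ covariates, so exchangeability of the $q+1$ coins gives $\mathbb E\pi\le n/q$.

On a node $S$ as in the statement, the likelihood ratio of $(Z_{ij})_{i\in S}$ with respect to fair signs has second moment $\prod_{i\in S}(1+\mu_{ij}^2)\le q^{1/2}$. By Cauchy–Schwarz, $Z_j$ wins at $S$ with conditional probability at most $\pi^{1/2}q^{1/4}$. Summing over at most $2n$ nodes and taking expectations gives $2n^{3/2}q^{-1/4}\le2/n$. ∎

### A.2 Proof of Theorem 1(i)

The subsample consists of $k$ i.i.d. observations with unit weights. Take $\eta\le1/3$, so that $|f|\le1$ and $\mathbb Ee^{Y^2/4}\le3$. Given $Y=y$, the probability of $z$ is proportional to $\exp\{yf(z)-f(z)^2/2\}$. These exponents differ by at most $6\eta|y|+4\eta^2$. Since $f$ has no main effects, we obtain

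$$
|\tau_j(y)|\le3\eta(1+|y|),\qquad\mathbb E\tau_j(Y)=\mathbb E[Y\tau_j(Y)]=0. \tag{4}
$$

Let $\Phi$ consist of the functions $y$, $y^2$, $\tau_j(y)/\eta$ and $y\tau_j(y)/\eta$, for $j\le3$. All are bounded in absolute value by $6(1+y^2)$. For integers $m\ge0$, let $\iota_m(y)=\mathbf 1\{m\le|y|<m+1\}$. Put $\mathcal M=\{m:m^2<24\log\ell\}$.

#### A.2.1 The path grown on the coins

Grow the maximal tree with $h=1$ using *only the coins*. Let $S_0\supset S_1\supset\cdots$ be the path of the test point, and put $n_d=|S_d|$ and $\kappa_d=n_d/\lambda$.

For a function $\phi$, let $\bar\phi_d$ be the average of $\phi(Y_i)$ over $S_d$, and let $\phi^\circ=(\phi(Y_i)-\bar\phi_d)_{i\in S_d}$. Write $\theta_d(m)$ for the average of $\iota_m$, and $\sigma_d^2$ for the empirical variance of $Y$ on $S_d$. Let $e_d$ be the unit vector proportional to $(Y_i-\bar Y_{S_d})_{i\in S_d}$. We view a coin as a vector $\xi\in\{\pm1\}^{S_d}$, with average $\bar\xi$.

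**Lemma 3.** With probability $1-O(\ell^{-2})$, uniformly in $k$, the following hold at all nodes of the path with $d\le3\ell$ and $n_d\ge2$.

(a) Every coin that is not constant on $S_d$ has a projection of squared length at most $2\lambda+\sqrt\lambda$ on the constant vectors, and also on $\operatorname{span}\{e_d,\phi^\circ\}$ for each $\phi\in\Phi\cup\{\iota_m:m\in\mathcal M\}$.

(b) Some coin has $\langle\xi,e_d\rangle\ge\sqrt{2\lambda}-5-\lambda^{3/2}\|e_d\|_4^4$.

(c) $\sum_{i\in S_d}e^{Y_i^2/4}\le\ell^3k2^{-d}$.

(d) $|\bar\phi_0-\mathbb E\phi(Y)|\le\kappa_0^{-1/2}$ for $\phi\in\Phi$, and $\theta_0(m)\le6e^{-m^2/4}+\kappa_0^{-1}\lambda^{-1/2}$ for $m\in\mathcal M$.

*Proof.* (a) For $x\ge3$, a vector of fair signs has a projection longer than $x$ on a fixed plane with probability at most $Cxe^{-x^2/2}$. This follows from Hoeffding's inequality in $\lceil x\rceil$ equally spaced directions. The path grown without a given coin is independent of that coin. It agrees with the true path up to the node where the coin is used, and the coin is constant afterwards. A union bound over coins, depths and subspaces gives failure probability $O(\ell^3e^{-\sqrt\lambda/2})$.

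(b) Fix a unit vector $e$ and let $x=\sqrt{2\lambda}-3$. Tilt the fair signs by the density $\exp\{x\langle\xi,e\rangle-\Lambda\}$, where $\Lambda=\sum_i\log\cosh(xe_i)$. Under the tilted law, $\langle\xi,e\rangle$ has variance at most one and mean
$$\mu=\sum_ie_i\tanh(xe_i)\ge x-x^3\|e\|_4^4/3.$$
Also $x\mu-\Lambda\le x^2/2$, because $t\tanh t-\log\cosh t\le t^2/2$. By Chebyshev's inequality under the tilted law, fair signs satisfy
$$\mathbb P(\langle\xi,e\rangle\ge\mu-2)\ge\tfrac34e^{-x^2/2-2x}\ge\tfrac34q^{-1}e^{\sqrt{2\lambda}}.$$
Set aside $\lfloor q/\ell^3\rfloor$ coins. By exchangeability, none is used in the first $3\ell$ steps, except with probability $O(\ell^{-2})$. The path grown without them is independent of them. At each of its nodes, all of them fail the required inequality with probability at most $\exp(-e^{\sqrt{2\lambda}}/(2\ell^3))$.

(c) Given the data, the test point follows a given observation for $d$ splits with probability at most $2^{-d}$. The sum therefore has expectation at most $3k2^{-d}$. Apply Markov's inequality and a union bound over $d$.

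(d) For $\Phi$, use Markov's inequality with fourth moments. For $\iota_m$, use that a binomial variable exceeds twice its mean plus $\sqrt\lambda$ with probability at most $e^{-\sqrt\lambda}$. ∎

#### A.2.2 The responses stay sub-Gaussian

Let $C_0=14\max_m\exp(m+1-m^2/48+m^2/100)$. Call $S_d$ *regular* if $\sigma_d^2\ge1/2$ and $\theta_d(m)\le C_0e^{-m^2/100}$ for all $m\ge0$. In the rest of Section A.2, $C_1$ denotes absolute constants that may increase from line to line. They do not depend on $\eta$, on $a$, or on the constant $K$ below.

**Lemma 4.** There is an absolute constant $K$ such that, on the event of Lemma 3, the following hold whenever $\kappa_d\ge K$.

- The nodes $S_d$ and $S_{d+1}$ are regular.
- The coin selected at $S_d$ has gain at least $\lambda/2$ and leaves at least $n_d/3$ observations on each side.
- $|\bar\phi_d-\mathbb E\phi(Y)|\le C_1\kappa_d^{-1/2}$ for $\phi\in\Phi$.

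*Proof.* If $\kappa_0\ge K$ and $K$ is large, the root is regular by (c) and (d). Suppose that $S_0,\dots,S_d$ are regular and $\kappa_d\ge K$.

*The selected coin.* By (a), every nonconstant coin has $\bar\xi^2\le3/\kappa_d$. Thus successive node sizes have ratios in $[1/3,2/3]$, which also gives $d+1\le3\ell$. Consequently, sums of $\kappa^{-1/2}$ or $\kappa^{-1}$ along the path are at most a constant times their last term. In particular, $n_{d+1}\ge k2^{-d-2}$ for large $K$.

By (1), the gain of a coin is $\sigma_d^2\langle\xi,e_d\rangle^2/(1-\bar\xi^2)$. Regularity gives $\|e_d\|_4^4\le C_1/n_d$. Comparing the selected coin $\xi^*$ with the coin in (b), we get

$$
\langle\xi^*,e_d\rangle^2\ge2\lambda-C_1\omega_d,\qquad\omega_d=\lambda/\kappa_d+\sqrt\lambda. \tag{5}
$$

Its gain is therefore at least $\lambda/2$.

*Moments.* For any function $\phi$,

$$
|\bar\phi_{d+1}-\bar\phi_d|=\frac{|\langle\xi^*,\phi^\circ\rangle|}{2n_{d+1}}. \tag{6}
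$$

For $\phi\in\Phi$, regularity gives $\|\phi^\circ\|\le C_1\sqrt{n_d}$, so (6) is at most $C_1\kappa_d^{-1/2}$ by (a). Summing along the path and using (d) proves the third claim, at depths $d$ and $d+1$. Since $Y$ has variance at least one, it follows that $\sigma_{d+1}^2\ge1/2$.

*Far tails.* For $m\notin\mathcal M$, (c) gives $\theta_{d+1}(m)\le2\ell^3e^{-m^2/4}\le2e^{-m^2/8}$.

*Moderate tails.* Fix $m\in\mathcal M$ and abbreviate $\theta_d=\theta_d(m)$. We have
$$\|\iota_m^\circ\|^2\le\theta_dn_d,\qquad|\langle\iota_m^\circ,e_d\rangle|\le C_1(m+1)\theta_d\sqrt{n_d}.$$
By (a) and (5), the component of $\xi^*$ in $\operatorname{span}\{e_d,\iota_m^\circ\}$ orthogonal to $e_d$ has squared length at most $C_1\omega_d$. Hence (6) gives
$$\theta_{d+1}\le\theta_d\{1+C_1(m+1)\kappa_d^{-1/2}\}+C_1\sqrt{\theta_d\omega_d/n_d},$$
and so
$$\sqrt{\theta_{d+1}}\le\sqrt{\theta_d}\,\{1+C_1(m+1)\kappa_d^{-1/2}\}+C_1\big(\kappa_d^{-2}+\kappa_d^{-1}\lambda^{-1/2}\big)^{1/2}.$$
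For large $K$, the product of the factors in braces along the path is at most $e^{(m+1)/2}$. Iterating and using (d), we find for all $d'\le d+1$ that

$$
\theta_{d'}\le e^{m+1}\big\{12e^{-m^2/4}+C_1\kappa_{d'}^{-2}\mathbf 1_{d'>0}+C_1\kappa_{d'}^{-1}\lambda^{-1/2}\big\}. \tag{7}
$$

If $\kappa_{d+1}\ge e^{m^2/8}$, use (7) with $d'=d+1$. Otherwise, let $d'$ be the first index with $\kappa_{d'}<e^{m^2/8}$. Then either $d'=0$ or $\kappa_{d'}\ge e^{m^2/8}/3$. Moreover $\kappa_{d+1}\theta_{d+1}\le\kappa_{d'}\theta_{d'}$, because counts decrease along the path. In both cases,
$$\theta_{d+1}\le e^{m+1}\Big\{12e^{-m^2/4}+\frac{C_1}{\kappa_{d+1}}\big(e^{-m^2/8}+\lambda^{-1/2}\big)\Big\}.$$
Take $K\ge3C_1$, so that $C_1/\kappa_{d+1}\le1$. Since $\lambda^{-1/2}\le e^{-m^2/48}$ for $m\in\mathcal M$, we obtain
$$\theta_{d+1}\le14e^{m+1-m^2/48}\le C_0e^{-m^2/100}.$$
Thus $S_{d+1}$ is regular, which completes the induction. ∎

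#### A.2.3 Restoring the other covariates

Condition on the responses, the coins with their priorities, and the test point, and suppose that the event of Lemma 3 holds. The next two bounds hold at all nodes with $\kappa_d\ge K$, except with conditional probability $O(1/n)$.

*Uniform covariates.* The $t$ smallest, or $t$ largest, observations in a uniform covariate form a sample without replacement from $S_d$. By regularity, the centred responses in $S_d$ are sub-Gaussian with an absolute constant. Hoeffding's comparison and a union bound give $|D|\le C_1\sqrt{t\ell}$ for all covariates and all $t$. By (1), all these gains are at most $C_1\ell$.

*Signal covariates.* The $Z_{ij}$ are independent over $i$, with means $\tau_j(Y_i)$. By (4) and Lemma 4, the sums $\sum_{S_d}Z_{ij}$ and $\sum_{S_d}Z_{ij}(Y_i-\bar Y_{S_d})$ have means of size at most $C_1\eta\sqrt{n_d\lambda}$. By Hoeffding's inequality, they deviate from these means by at most $C_1\sqrt{n_d\ell}$. For small $\eta$ and large $a$, both sides of the split thus contain at least $n_d/4$ observations, and its gain is at most $C_1(\eta^2\lambda+\ell)$.

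Choose $a_0$ large and $\eta_0$ small, so that both bounds on the gain are below $\lambda/2$. Let $d^*$ be the first depth with $n_d<\max(K\lambda,3h)$. Before depth $d^*$, the selected coin is admissible and beats all other covariates. So, whatever its signal coordinates, the test point reaches $S_{d^*}$ in the true maximal tree. It also does so in the tree $\mathcal T^-$ grown without $Z$. Two cases remain.

- If $n_{d^*}<3h$, at most one more split is possible below $S_{d^*}$.
- Otherwise $n_{d^*}<K\lambda$, and $\sum_{S_{d^*}}(1+Y_i^2)\le C_1K\lambda$. This follows from regularity if $d^*\ge1$. If $d^*=0$, it holds with probability $1-O(1/n)$ by Chernoff's bound. By (4), after decreasing $\eta_0$, we have $\sum_{S_{d^*}}\tau_j(Y_i)^2\le\lambda/2$. By Lemma 2, except with probability $O(1/n)$, no signal covariate is used at or below $S_{d^*}$.

Therefore, with probability $1-O(\ell^{-2})$, the map $z\mapsto T(z,V,U)$ depends on at most one coordinate, for every pruning $T$. Such a map is orthogonal to $f$. Lemma 1 with $\chi=f$ proves Theorem 1(i). ∎

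### A.3 Peeling in Bootstrap Trees

In this section we sample with replacement, $h$ and $\rho$ are fixed, and $\rho n\le k\le n$. Constants $c,C$ may depend on all fixed parameters.

The function $f$ may depend on $n$. We assume that it is uniformly bounded, has mean zero, and has main effects $O(\sqrt{\ell/n})$ in the full cube. We also assume that

$$
\max_{z_1=1}f\ge\max_{z_1=-1}f+c,\qquad\min_{z_1=-1}f\le\min_{z_1=1}f-c. \tag{8}
$$

By Bayes' formula, (8) implies $\mathbb P(Z_1\ne\operatorname{sign}y\mid Y=y)\le Ce^{-c|y|}$. Hence

$$
y\tau_1(y)\ge|y|-C. \tag{9}
$$

We take the weights to be independent Poisson variables with mean $k/n$. An event is called *likely* if it has probability $1-O(n^{-2})$ in this model. The bootstrap is obtained by conditioning on $\sum w_i=k$, which has probability at least $1/(3\sqrt n)$. Likely events therefore have bootstrap probability $1-O(n^{-3/2})$.

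**Lemma 5.** The following are likely.

(a) The maximal tree has a branch $S_0\supset\dots\supset S_{t_0}$ from the root, with $\sqrt n/\ell^2<t_0\le\lceil\sqrt n\,\ell\rceil$. Each step cuts off a block $A_t=S_t\setminus S_{t+1}$ with $W(A_t)\le C\ell^{5/4}$. On the cell of this block, some uniform covariate is within $C\ell^4/n$ of $0$ or $1$.

(b) The node $S_{t_0}$ is split on a signal covariate. It is not one that satisfies $|\tau_j(y)|\le n^{-1/3}(1+|y|)$ for all $y$.

(c) Let $Q$ be any subcube. On $\{i\in S_{t_0}:Z_i\in Q\}$, a signal covariate whose main effect in $Q$ is bounded away from zero gives an admissible split with gain at least $cn$. Noise covariates, and signal covariates with main effect $O(\sqrt{\ell/n})$, have gain at most $n^{2/3}$. So does every split of a subset of a block.

*Proof.* Let $S_0=\{i:w_i\ge1\}$. It is likely that $|S_0|\ge cn$, and we condition on $S_0$. The triples $(w_i,X_i,Y_i)$, $i\in S_0$, are then i.i.d.

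We use the following inequality (Kuchibhotla and Chakrabortty, 2022, Theorem 3.1). If $\zeta_1,\dots,\zeta_t$ are independent and $\mathbb P(|\zeta_i|>u)\le2e^{-cu^{2/3}}$ for all $u>0$, then for $x\ge1$,

$$
\mathbb P\Big(\Big|\sum_i(\zeta_i-\mathbb E\zeta_i)\Big|>C(\sqrt{tx}+x^{3/2})\Big)\le2e^{-x}. \tag{10}
$$

It applies to variables bounded by $w_i(1+|Y_i|)$, since $w_i$ is sub-exponential and $Y_i$ is sub-Gaussian.

*Step 1: properties of the resample.* Put $L=\lceil\ell^4\rceil$ and $g=\ell^{7/4}$. Each uniform covariate has two *zones*, formed by its $L$ smallest and its $L$ largest observations in $S_0$, ordered from the outside inwards. The following are likely.

**(P1)** $\max|Y_i|\le C\sqrt\ell$, $\max w_i\le C\ell$, $\sum w_i^2(1+Y_i^2)\le Cn$ and $|\sum w_iY_i|\le C\sqrt{n\ell}$. Each zone lies within $CL/n$ of its endpoint. These are standard tail bounds, with fourth moments used for the third.

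**(P2)** Each zone shares fewer than 20 observations with the union of the other zones. The failure probability is at most $2rL^{20}(2rL/|S_0|)^{20}=O(n^{-4})$.

**(P3)** Each zone has $\sum w_i|Y_i|\le CL$. If $A$ is an interval of a zone with at most 20 observations deleted, then
$$\Big|\sum_Aw_iY_i\Big|\le C(\sqrt{|A|\ell}+\ell^{3/2}).$$
This follows from (10) and (P1), since $U$ is independent of $(w,Y)$.

**(P4)** At least $n^{2/3}$ observations are the minimum of some uniform covariate and have $w_i\ge\ell^{7/8}$ and $Y_i^2\ge4\ell^{7/8}$. Indeed, each successive minimum repeats an earlier one with conditional probability at most $r/|S_0|$, so there are likely $r/2$ distinct minima. Each of them independently meets the two conditions with probability at least $\exp(-C\ell^{7/8}\log\ell)=n^{-o(1)}$.

**(P5)** Let $Q$ be a subcube, and let $H$ be the whole space or a half-space defined by one covariate. Put $E=\{x\in H:z\in Q\}$. For $\phi(y)=1$ and $\phi(y)=y$, and for all such $E$,
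$$\Big|\sum_iw_i\phi(Y_i)\mathbf 1_{X_i\in E}-W(S_0)\,\mathbb E[\phi(Y)\mathbf 1_{X\in E}]\Big|\le C\sqrt{n\ell}.$$
Use (10) for thresholds on a grid of mesh $1/n$. It is likely that at most $C\ell$ observations lie between any two consecutive grid points.

*Step 2: an auxiliary sequence.* An *end cut* is a split on a uniform covariate in which one side, the block, is contained in the zone at that end. Put $t^*=\lceil\sqrt n\,\ell\rceil$. For $t\le t^*$, let $A_t$ be the block of the best admissible end cut of $S_t$, or the empty set if there is none, and let $S_{t+1}=S_t\setminus A_t$. This sequence depends only on the weights, the responses, the ordered zones and the priorities.

At most $n^{1/2+o(1)}$ observations are removed. By (P1), $|\bar Y_{S_t}|\le n^{-1/2+o(1)}$. Some observation from (P4) always remains, and cutting it off is admissible and gains at least $g$. Hence the cut defining $A_t$ also gains at least $g$.

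Let $\Sigma_t=|\sum_{A_t}w_iY_i|$. By (1), $\Sigma_t^2\ge gW(A_t)/4$. An observation leaves a zone either through that zone's own cuts, which clear an initial segment, or because it is shared with another zone. By (P2), both $A_t$ and the remaining part of any zone are therefore sets covered by (P3). In particular,
$$\Sigma_t\le C\Sigma_t\sqrt{\ell/g}+C\ell^{3/2}.$$
It follows that

$$
\tfrac12\sqrt g\le\Sigma_t\le C\ell^{3/2},\qquad W(A_t)\le C\ell^{-1/4}\Sigma_t\le C\ell^{5/4}, \tag{11}
$$

and that the gain of the cut is at most $C\ell^3$. By (11) and (P3), a zone's own cuts remove at most $C\ell^{-1/4}L$ observations in total. At least half of every zone thus remains throughout.

*Step 3: the other noise splits lose.* Condition on the variables that define the auxiliary sequence. The coins are still fair. By Hoeffding's inequality and (P1), it is likely that every coin, on every $S_t$, has $|D|\le C\sqrt{n\ell}$ and leaves weight at least $cn$ on each side. Its gain is then at most $C\ell$.

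Now take a split of $S_t$ on a uniform covariate that is not an end cut. Each side $A$ consists of the remaining part of a zone and a segment of the observations lying between the two zones. The order of these middle observations is still uniformly random. Over those in $S_t$, the values $w_i(Y_i-\bar Y_{S_t})$ have mean $O(L/n)$, variance $O(1)$ and size $O(\ell^{3/2})$.

Bernstein's inequality applies by Hoeffding's comparison. Together with (P3), it shows that
$$|D|\le C(\sqrt{|A|\ell}+\ell^{5/2})$$
is likely, simultaneously for both sides of all such splits. As $|A|\ge L/2$, (1) bounds the gain by $C\ell$.

Since $C\ell<g$, the true tree follows the auxiliary sequence until a signal covariate is selected.

*Step 4: a signal covariate is selected.* By (P5), a split of $S_t$ on $Z_j$ has two sides of weight of order $n$. Its gain is therefore of order $\Gamma_j(t)^2/n$, where
$$\Gamma_j(t)=\sum_{i\in S_t}w_i(Y_i-\bar Y_{S_t})Z_{ij}.$$
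Again by (P5), $\sum_{S_0}w_iY_iZ_{ij}=O(\sqrt{n\ell})$ and $|\bar Y_{S_t}\sum_{S_t}w_iZ_{ij}|\le n^{o(1)}$. Under the conditioning of Step 3, the $Z_{ij}$ are independent over $i$ with means $\tau_j(Y_i)$. Hoeffding's inequality on the removed observations makes it likely that, for all $t\le t^*$ and all $j$,

$$
\Gamma_j(t)=-\sum_{i\in S_0\setminus S_t}w_iY_i\tau_j(Y_i)+O(\sqrt{n\ell}). \tag{12}
$$

By (11) and (P1), the sum in (12) is $O(\sqrt n)$ if $t\le\sqrt n/\ell^2$. It is also $O(\sqrt n)$ for all $t\le t^*$ if $|\tau_j(y)|\le n^{-1/3}(1+|y|)$. In these cases $Z_j$ has gain $O(\ell)$ and is not selected.

For $j=1$, (9) and (11) show that each block contributes at least $\Sigma_t-CW(A_t)\ge\sqrt g/4$ to the sum. At $t=t^*$, the gain of $Z_1$ is therefore at least $c\ell^2g=c\ell^{15/4}$, which exceeds $C\ell^3$. A signal covariate is thus selected at some first time $t_0\le t^*$. This proves (a) and (b).

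*Step 5: the cells below $S_{t_0}$.* The removed observations change the sums in (P5) by at most $n^{1/2+o(1)}$. So the split of $\{i\in S_{t_0}:Z_i\in Q\}$ by a half-space $H$ has
$$D=W(S_0)\,\mathbb E\big[(Y-\mathbb E[Y\mid Z\in Q])\mathbf 1_{Z\in Q,\,X\in H}\big]+O(n^{1/2+o(1)}).$$
The expectation is zero for a noise covariate. For a free signal covariate it is $\pm\mathbb P(Z\in Q)/2$ times the main effect, and both sides have weight of order $n$. By (1),
$$4D^2/W(S_0)\le G\le2|D|\max_i|Y_i|.$$
These bounds give (c). For subsets of a block, use the upper bound with (11) and (P1). ∎

### A.4 Proof of Theorem 1(ii)

The function (2) has its unique maximum at $(1,1,1)$ and its unique minimum at $(-1,1,1)$. So (8) holds and Lemma 5 applies.

*Few splits.* Let $N\le\sqrt n/\ell^2$. By Lemma 5(a), some $S_t$ with $t\le N$ is a leaf. Its cell is defined by uniform covariates only and has probability at least $1-CN\ell^4/n$. Lemma 1 with $\chi=f$ gives the lower bound.

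*Many splits.* Let $N\ge\sqrt n\,\ell^3$ and $P=S_0\setminus S_{t_0}$, so that $W(P)\le C\sqrt n\,\ell^{9/4}$. At most $t_0+|P|=o(N)$ splits can precede the split of $S_{t_0}$.

Fixing one coordinate turns $f/\eta$ into $\pm(z_2+z_3+z_2z_3)$, $z_1(1+2z_2)$, $z_1(1+2z_3)$ or $-z_1$. Fixing two leaves a function of one coordinate. So on every proper subcube, $f$ is constant or has a nonzero main effect. By Lemma 5(b) and (c), the splits that follow are on signal covariates until $f$ is constant on each leaf below $S_{t_0}$. This takes at most seven splits, and further splits preserve the property. The $N$-split tree $T$ thus satisfies

$$
\sum_iw_i\{T(X_i)-f(Z_i)\}^2\le C\ell\,W(P)+\sum_{\text{leaves }S}\frac{(\sum_{i\in S}w_i\varepsilon_i)^2}{W(S)}. \tag{13}
$$

Given the weights and covariates, trees with at most $N$ splits induce at most $e^{CN\ell}$ partitions. For each fixed partition, the last sum is at most $\max w_i$ times a chi-squared variable with at most $N+1$ degrees of freedom. By a union bound, it is likely that (13) is at most $CN\ell^2$.

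To pass to the population norm, we use Theorem 11.2 of Györfi et al. (2002). For a class $\mathcal F$ of functions bounded by $M$, and $\nu$ i.i.d. points with empirical norm $\|\cdot\|_\nu$, it states that
$$\mathbb P\big(\exists\phi\in\mathcal F:\|\phi\|>2\|\phi\|_\nu+u\big)\le3\,\mathbb E[\mathcal N]\exp\{-\nu u^2/(288M^2)\}.$$
Here $\mathcal N$ is the empirical $L^2$ covering number of $\mathcal F$ on $2\nu$ points, at radius $\sqrt2u/24$.

Apply this to the points of $S_0$ and the differences $T'-f$, where $T'$ has at most $N$ splits and is bounded by $C\sqrt\ell$. For $u\ge1/n$ we have $\mathcal N\le e^{CN\ell}$. Taking $u^2$ to be a large multiple of $N\ell^2/n$ shows that $\|T-f\|^2\le CN\ell^2/n$ is likely.

By Cauchy–Schwarz, the exceptional event contributes $O(\ell n^{-3/4})$ to the risk under the bootstrap. Jensen's inequality extends the bound from one tree to the ensemble. ∎

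### A.5 Proof of Theorem 2

For large $n$, $|f_n|\le5$. The function $\psi$ has mean zero, is strictly increasing in each of $z_4,\dots,z_s$, and satisfies $\max\psi>-\min\psi$. If $j\ge1$ of its coordinates are fixed, its conditional mean is a positive multiple of $3^i2^{-j}-1$ for some integer $i$, and is thus nonzero.

#### A.5.1 Sampling without replacement

Condition on the values of the covariate used in a split. By (1), $\sqrt G=|\sum c_iY_i|$, where $\sum c_i=0$ and $\sum c_i^2=1$. The centred responses are conditionally independent and sub-Gaussian with an absolute constant. For every covariate other than $Z_2$, their conditional means are zero.

A union bound therefore gives an absolute constant $C_2\ge1$ with the following property. With probability $1-O(n^{-4})$, all root splits on covariates other than $Z_2$ have $G\le C_2\lambda$, while the split on $Z_2$ has
$$\sqrt G\ge\Delta_n\sqrt k/2-\sqrt{C_2\lambda}.$$
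Set $\beta=5\sqrt{C_2/\rho}$, which does not depend on $s$. The root is then split on $Z_2$.

Let $Q$ be a subcube that fixes $z_2$ and is not a single point. The first free coordinate in the list $z_3,z_4,z_1,z_5,\dots,z_s$ has a nonzero main effect in $Q$ that does not depend on $n$. This follows from $2+z_4>0$ for $z_3$, from $|\psi|<1$ for $z_4$, and from the properties of $\psi$ above for the others.

Apply the preceding concentration argument within each such $Q$. With probability $1-O(n^{-4})$, that coordinate has gain of order $n$, while noise splits have gain $O(\lambda)$. Hence the first $2^s-1$ splits produce exactly the cells $\{Z=z\}$.

With the same probability, each cell holds at least $k2^{-s-1}$ observations. The cell means therefore contribute $O(1/n)$ to the risk, and the exceptional event contributes $O(\ell n^{-2})$. Jensen's inequality proves (i).

#### A.5.2 Sampling with replacement

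Put $\delta=1/(400\beta^2)$, and choose $s\ge5$ with $2^{2-s}\le\delta$. We apply Lemma 2 with $J=\{2,3\}$. Flipping both $z_2$ and $z_3$ changes only the term $\Delta_nz_2$ of $f_n$. Bayes' formula therefore gives

$$
|\mu_{ij}|\le\Delta_n(|Y_i|+4),\qquad j=2,3, \tag{14}
$$

and the same bound holds for $\tau_j(Y_i)$.

Call a set $S$ *small* if $\sum_{i\in S}(|Y_i|+4)^2\le200\delta n$. By (14), small sets satisfy $\sum_{i\in S}\mu_{ij}^2\le\lambda/2$. Note that $\mathbb E[(|Y|+4)^2\mid Z]\le100$. All statements below hold with probability $1-O(1/n)$.

If $k\le\delta n$, the root is small by Chebyshev's inequality. By Lemma 2, the maximal tree uses neither $Z_2$ nor $Z_3$.

Now let $k>\delta n$. Condition (8) holds with gap $\max\psi+\min\psi$, so Lemma 5 applies with $\delta$ in place of $\rho$. By (14) and Lemma 5(b), the node $S_{t_0}$ is split on one of the decoy variables $Z_1,Z_4,\dots,Z_s$.

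Consider a subcube in which $z_2$ and $z_3$ are free and some, but not all, decoy variables are fixed. The main effects of $Z_2$ and $Z_3$ are $\Delta_n$ and $0$. If $z_1$ is free, it has a nonzero main effect. If $z_1$ is fixed, every free decoy variable has one. These nonzero effects do not depend on $n$. By Lemma 5(c), the tree keeps splitting on decoy variables until all $s-2$ are fixed.

Each resulting node lies in a subcube of probability $2^{2-s}\le\delta$, so it is small by Chebyshev's inequality. The blocks $A_t$ are small too. No split made so far uses $Z_2$ or $Z_3$, so all these nodes belong to $\mathcal T^-$. By Lemma 2, neither covariate is used at or below them.

In both cases, every pruning is independent of $z_2$, and hence orthogonal to $\chi(z)=z_2z_3(2+z_4)$. Since $\mathbb E f_n\chi=\mathbb E\chi^2=5$, Lemma 1 proves (ii). ∎
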